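# The Sample Complexity of Similarity-Sensitive Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

Similarity-sensitive entropy measures the diversity of a distribution whose outcomes can resemble one another. Optimal estimation rates have been studied for the identity kernel, where it reduces to Shannon or Rényi entropy. We solve the estimation problem for general kernels. For every positive semidefinite or metric kernel with maximum diversity $D$, estimating the order-one entropy to a small fixed accuracy takes $\Theta(D/\log D)$ samples. We also find the worst-case sample complexity at every order $q>0$, sharply in both $D$ and the accuracy $\varepsilon$. At order one it is $D/(\varepsilon\log D)+\sqrt D/\varepsilon^2$ for these kernels and $D/\varepsilon^2$ for arbitrary similarities. In the worst case, order two is the only order that permits a polynomial saving over $D$. One explicit estimator, computed from pairwise similarities, attains all of these rates.

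## 1 INTRODUCTION

Let $P$ be a probability measure on a measurable space $\mathcal X$. A similarity kernel is a symmetric measurable function $K:\mathcal X^2\to[0,1]$ with $K(x,x)=1$. The typicality of a point is
$$
u(x)=\int K(x,y)\,dP(y).
$$
For $X\sim P$, put $F_q=\mathbb E\,u(X)^{q-1}$. The entropies of Leinster and Cobbold (2012) are
$$
H_q=\frac{\log F_q}{1-q}\quad(q\ne1),\qquad H_1=-\mathbb E\log u(X).
$$
We ask how many independent observations from $P$ are needed to estimate $H_q$.

These quantities are used to train generative models (Gallego-Posada et al., 2020) and to drive exploration in reinforcement learning (Guo et al., 2021). With Gaussian kernels, they bound the entropy of a Gaussian mixture (Kolchinsky and Tracey, 2017). In learning applications, $P$ is typically available only through samples.

For the identity kernel on $k$ symbols, $H_1$ is Shannon entropy. Its sample complexity is of order
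$$
\frac{k}{\varepsilon\log k}+\frac{\log^2k}{\varepsilon^2}\tag{1}
$$
(Valiant and Valiant, 2011; Jiao et al., 2015; Wu and Yang, 2016). The proofs write the entropy as a sum of functions of individual symbol probabilities. A general kernel has no such decomposition. There may be no repeated observations, and one rare point may determine the typicality of many others. To our knowledge, the analogue of (1) for general similarities has remained open, including whether any estimator improves on the order of the plug-in sample size.

**Contributions.** First, we show that maximum diversity determines the fixed-accuracy sample complexity of each positive semidefinite or metric kernel, at all orders $1\le q<3$ (Theorem 5). Second, we give matching worst-case bounds at every order and every small accuracy (Theorem 6). They show that (1) does not carry over. Its factor $\log^2k$ becomes $\sqrt D$ for positive semidefinite kernels, and its logarithmic saving disappears for arbitrary similarities. Third, we construct a closed-form estimator that attains every rate (Theorem 4). All proofs are in the appendix.

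## 2 RELATED WORK

**Similarity-sensitive diversity.** Leinster and Meckes (2016) proved that the maximum of $e^{H_q}$ over distributions on a finite space does not depend on $q$. Leinster and Roff (2021) extended this to compact spaces. Marcon et al. (2014) proposed bias corrections for ecological samples. Guo et al. (2021) identify the expectation inside the logarithm as an obstacle to unbiased estimation. Miller (2026) develops the measure-theoretic theory and suggests the plug-in estimator. We know of no minimax rates in this literature.

**Entropy estimation.** Acharya et al. (2017) study Rényi entropy on $k$ symbols. At fixed accuracy, they obtain $\Theta(k^{1-1/q})$ samples for integers $q\ge2$. For noninteger orders they obtain $O(k^{\max(1,1/q)}/\log k)$, with lower bounds that match the exponent. Han et al. (2020) treat differential entropy under smoothness assumptions on the density.

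Our estimator starts from the gamma-function corrections of Grassberger (1988). It then removes bias by polynomial approximation, following the principle of Jiao et al. (2015) and Wu and Yang (2016). Laguerre polynomials also appear in the unseen-species analysis of Orlitsky et al. (2016). Our lower bound for the identity kernel uses the standard moment-matching method (Lepski et al., 1999; Wu and Yang, 2016).

**Kernel sums and sampled graphs.** Backurs et al. (2021) estimate the sum of a positive semidefinite $k\times k$ kernel matrix from about $\sqrt k$ sampled points. Our order-two upper bound is essentially their argument, with $D$ in place of $k$. Proposition 2(b) is a weighted form of their bound on row sums. Integer orders are also related to counting stars in sampled graphs (Klusowski and Wu, 2018).

## 3 MAXIMUM DIVERSITY AND OVERLAP

The maximum diversity of a kernel is
$$
D(K)=\sup_P\left[\iint K\,dP\,dP\right]^{-1}.
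$$
It is at most $k$ on a space of $k$ points, with equality for the identity kernel $I_k$.

Let $n_q(K,\varepsilon)$ be the least sample size at which some estimator is within $\varepsilon$ of $H_q$ with probability at least $2/3$, for every $P$. The estimator may be randomized and may know $K$. Unless stated otherwise, constants $c,C$ and those implicit in $\asymp$ depend only on $q$.

**Definition 1 (Coherent kernel).** A similarity kernel is *coherent* if, for every finite nonnegative measure $\mu$ and every $y$,
$$
\left(\int K(x,y)\,d\mu(x)\right)^2\le\iint K\,d\mu\,d\mu .
$$

Every positive semidefinite similarity kernel is coherent, because the Schur complement $K(x,z)-K(x,y)K(y,z)$ is positive semidefinite. Every metric kernel $K=e^{-d}$ is coherent, because the same expression is nonnegative by the triangle inequality.

Write $Tf(y)=\int K(x,y)f(x)\,dP(x)$. Expectations of functions on $\mathcal X$, and the norm $\|\cdot\|_2$, are taken under $P$. Given a finite bound $D\ge D(K)$, set
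$$
B=\sqrt D\ \text{ for the class of coherent kernels},\qquad B=D\ \text{ for the class of all kernels}.
$$

**Proposition 2 (Overlap bounds).** For every $P$ and every measurable $f\ge0$:

- (a) $\mathbb E[1/u]\le D$.
- (b) If $K$ is coherent, then $\|Tf\|_\infty^2\le\mathbb E[uf^2]$.
- (c) $\|T(f/u)\|_2^2\le B\|f\|_2^2$.

On finite spaces, part (a) is contained in the theorem of Leinster and Meckes (2016). It limits the mass of atypical points and will control the bias. Parts (b) and (c) limit the effect of one observation on the typicality of the others. They will control the variance.

## 4 A LAGUERRE-CORRECTED ESTIMATOR

We turn similarities into Poisson counts with mean $nu(x)$. It then suffices to estimate a power or the logarithm of a Poisson mean.

For integers $L\ge1$ and $j\ge0$, define
$$
b_k=\int_0^1 s^{q+1}(1-s)^k\,ds,\qquad r(j)=(-1)^j\sum_{k=0}^{L-1}b_k\binom{k+2}{j+2}.
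$$
The correction $r(j)$ vanishes for $j\ge L$. With $\psi=\Gamma'/\Gamma$, put
$$
g(j)=\frac{\Gamma(j+1)}{\Gamma(j+2-q)}+\frac{r(j)}{\Gamma(1-q)}\quad(q\ne1),\qquad g(j)=\psi(j+1)-r(j)\quad(q=1).
$$
As usual, $1/\Gamma$ is zero at the nonpositive integers.

**Algorithm 1 (Entropy from pairwise similarities).**

1. Draw $R\sim\mathrm{Poi}(n)$ and independent observations $X_1,\dots,X_n,Y_1,\dots,Y_R$ from $P$.
2. Draw conditionally independent $\xi_{ij}\sim\mathrm{Bernoulli}(K(X_i,Y_j))$. Set $N_i=\sum_j\xi_{ij}$.
3. Compute $S=n^{-1}\sum_i g(N_i)$.
4. If $q=1$, return $\widehat H=\log n-S$. Otherwise return $\widehat H=\log n+(\log S)/(1-q)$, or $0$ if $S\le0$.

For $N\sim\mathrm{Poi}(\lambda)$, write
$$
G(\lambda)=\mathbb E\,g(N),\qquad J(\lambda)=\mathbb E\{g(N+1)-g(N)\}^2,\qquad \eta(\lambda)=3^Le^{-\lambda/4}.
$$

**Proposition 3 (Bias and growth).** Let $f_q(\lambda)=\lambda^{q-1}$ for $q\ne1$, and $f_1(\lambda)=\log\lambda$. For all $q,\lambda>0$,
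$$
|G(\lambda)-f_q(\lambda)|\le\frac{C}{L^q\lambda},\qquad \sqrt{J(\lambda)}\le C\{(1+\lambda)^{q-2}+\eta(\lambda)\}.
$$
If $q\ne1$, then $|G(\lambda)|\le C\{(1+\lambda)^{q-1}+\eta(\lambda)\}$. If $q=1$, then $|G(\lambda)-\log(1+\lambda)|\le C\{1+\eta(\lambda)\}$.

The weight $1/\lambda$ in the bias is exactly what Proposition 2(a) integrates. From now on, set
$$
L=\left\lceil\tfrac13\log(eD/B)\right\rceil,\qquad W=D^{\max(1,1/q)},\qquad V=B^{\max(1,q-1)}\,W/D .
$$

**Theorem 4 (Error bound).** Let $\mathrm{Err}=\widehat H-H_1$ if $q=1$, and $\mathrm{Err}=S/(n^{q-1}F_q)-1$ otherwise. For every $q>0$, $n\ge1$ and $P$,
$$
\mathbb E\,\mathrm{Err}^2\le C\left\{\left(\frac{W}{nL}\right)^{2q}+\frac Vn\right\}.
$$
For $q=2$, we also have $\mathbb E\,\mathrm{Err}^2\le2B/n+D/n^2$. Consequently, for $0<\varepsilon\le1$,
$$
n_q(K,\varepsilon)\le C\left\{\mathbf 1_{q\ne2}\,\frac{W}{\varepsilon^{1/q}L}+\frac V{\varepsilon^2}\right\}.\tag{2}
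$$

The proof uses $D$ only through $\mathbb E[1/u]\le D$. The error bound therefore holds for any law with this property, even if $D(K)=\infty$.

## 5 SHARP SAMPLE COMPLEXITY

### 5.1 Individual kernels

The next result applies to each kernel separately. It assumes nothing about dimension, smoothness, or the number of points.

**Theorem 5 (Maximum diversity determines sample complexity).** Fix $1\le q<3$ and a sufficiently small $\varepsilon>0$. For every coherent kernel with $D=D(K)$ finite and sufficiently large,
$$
n_q(K,\varepsilon)\asymp\begin{cases}D/\log D,&q\ne2,\\ \sqrt D,&q=2.\end{cases}
$$
The constants and the threshold on $D$ depend only on $q$ and $\varepsilon$. The lower bounds hold without coherence.

The order-one entropy of an empirical measure on $n$ points is at most $\log n$. By Jensen's inequality, $\sup_PH_1\ge\sup_P H_2=\log D$. Thus the plug-in estimator needs at least $e^{-\varepsilon}D$ observations. It loses a factor of order $\log D$ or more on every coherent kernel of large diversity.

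### 5.2 All orders and accuracies

**Theorem 6 (Worst-case rates).** For each $q>0$ there are $D_q,\varepsilon_q>0$ with the following property. If $D\ge D_q$ and $0<\varepsilon\le\varepsilon_q$, then the supremum of $n_q(K,\varepsilon)$ over kernels with $D(K)\le D$ has the order shown below.

| Order | Coherent kernels | All similarity kernels |
|---|---|---|
| $0<q<1$ | $\dfrac{D^{1/q}}{\varepsilon^{1/q}\log D}+\dfrac{D^{1/q-1/2}}{\varepsilon^2}$ | $\dfrac{D^{1/q}}{\varepsilon^{\max(2,1/q)}}$ |
| $1\le q<2$ | $\dfrac{D}{\varepsilon^{1/q}\log D}+\dfrac{\sqrt D}{\varepsilon^2}$ | $\dfrac D{\varepsilon^2}$ |
| $q=2$ | $\dfrac{\sqrt D}{\varepsilon^2}$ | $\dfrac D{\varepsilon^2}$ |
| $2<q<3$ | $\dfrac{D}{\varepsilon^{1/q}\log D}+\dfrac{D^{(q-1)/2}}{\varepsilon^2}$ | $\dfrac{D^{q-1}}{\varepsilon^2}$ |
| $q\ge3$ | $\dfrac{D^{(q-1)/2}}{\varepsilon^2}$ | $\dfrac{D^{q-1}}{\varepsilon^2}$ |

The lower bounds are attained on spaces with at most $D$ points. In the coherent column, they are attained by positive semidefinite kernels.

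The terms in $\varepsilon^{-2}$ come from a rare hub that is similar to many leaves. At orders up to two, the hub matters because it changes the typicality of every leaf. At higher orders, its own typicality matters. Coherence forces the hub's similarity to $k$ nearly unrelated leaves down to about $k^{-1/2}$. This explains the square roots in the table.

## 6 MANIFOLD SPECIALIZATION

Let $\mathcal M$ be a compact connected Riemannian manifold of dimension $d\ge1$, without boundary. Let $k_t$ be its heat kernel with respect to normalized volume. You and Cho (2026) use the similarity
$$
s_t(x,y)=\frac{k_{2t}(x,y)}{\sqrt{k_{2t}(x,x)k_{2t}(y,y)}}
$$
and call the resulting $e^{H_2}$ the geometric effective sample size.

**Corollary 7 (Heat-kernel similarity).** Fix $q$ and $\varepsilon$ as in Theorem 5. As $t\downarrow0$,
$$
n_q(s_t,\varepsilon)\asymp\frac{t^{-d/2}}{\log(1/t)}\quad(q\ne2),\qquad n_2(s_t,\varepsilon)\asymp t^{-d/4}.
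$$
The constants depend on $q$, $\varepsilon$ and $\mathcal M$.

The entropy at resolution $\sqrt t$ can therefore be estimated from a sample that visits a vanishing fraction of the cells of that size.

## 7 DISCUSSION

Maximum diversity takes the place of alphabet size in entropy estimation. For coherent kernels and $1\le q<3$, the fixed-accuracy rates agree with those of an alphabet of size $D(K)$. At higher accuracy or higher order, similarity creates an additional cost.

The restriction $q<3$ in Theorem 5 cannot be removed. At $q=3$, the identity kernel needs order $D^{2/3}$ samples (Acharya et al., 2017), while the hub kernel needs order $D$. Theorem 6 is a worst-case statement, and particular kernels may be easier. We have not determined the dependence on $\varepsilon$ for each individual kernel. Our constants are not optimized and are not uniform in $q$.

## References

Acharya, J., Orlitsky, A., Suresh, A. T., and Tyagi, H. (2017). Estimating Rényi entropy of discrete distributions. *IEEE Trans. Inf. Theory*, 63.

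Backurs, A., Indyk, P., Musco, C., and Wagner, T. (2021). Faster kernel matrix algebra via density estimation. *ICML*.

Gallego-Posada, J., Vani, A., Schwarzer, M., and Lacoste-Julien, S. (2020). GAIT: A geometric approach to information theory. *AISTATS*.

Grassberger, P. (1988). Finite sample corrections to entropy and dimension estimates. *Phys. Lett. A*, 128.

Guo, Z. D., et al. (2021). Geometric entropic exploration. arXiv:2101.02055.

Han, Y., Jiao, J., Weissman, T., and Wu, Y. (2020). Optimal rates of entropy estimation over Lipschitz balls. *Ann. Statist.*, 48.

Jiao, J., Venkat, K., Han, Y., and Weissman, T. (2015). Minimax estimation of functionals of discrete distributions. *IEEE Trans. Inf. Theory*, 61.

Klusowski, J. M. and Wu, Y. (2018). Counting motifs with graph sampling. *COLT*.

Kolchinsky, A. and Tracey, B. D. (2017). Estimating mixture entropy with pairwise distances. *Entropy*, 19.

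Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.

Leinster, T. and Cobbold, C. A. (2012). Measuring diversity: the importance of species similarity. *Ecology*, 93.

Leinster, T. and Meckes, M. W. (2016). Maximizing diversity in biology and beyond. *Entropy*, 18.

Leinster, T. and Roff, E. (2021). The maximum entropy of a metric space. *Q. J. Math.*, 72.

Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 113.

Marcon, E., Zhang, Z., and Hérault, B. (2014). The decomposition of similarity-based diversity and its bias correction. HAL preprint.

Miller, J. S. (2026). Similarity-sensitive entropy under representation change and inference. arXiv:2601.03064.

Orlitsky, A., Suresh, A. T., and Wu, Y. (2016). Optimal prediction of the number of unseen species. *PNAS*, 113.

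Rosenberg, S. (1997). *The Laplacian on a Riemannian Manifold*. Cambridge University Press.

Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed. American Mathematical Society.

Valiant, G. and Valiant, P. (2011). The power of linear estimators. *FOCS*.

Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inf. Theory*, 62.

You, K. and Cho, B. (2026). Heat-kernel entropy profiles and geometric effective sample size for weighted measures on manifolds. arXiv preprint.

## A PROOFS

### A.1 Proof of Proposition 2

Symmetry and $2f(x)f(y)\le f(x)^2+f(y)^2$ give
$$
\iint K(x,y)f(x)f(y)\,dP(x)\,dP(y)\le\mathbb E[uf^2].\tag{3}
$$
Take $f=\min(1/u,m)$ with $m\ge1$. By the definition of $D(K)$, the left side is at least $(\mathbb Ef)^2/D$. The right side is at most $\mathbb Ef$. Hence $\mathbb Ef\le D$, and letting $m\to\infty$ proves (a). In particular, $u>0$ almost surely.

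For bounded $f$, part (b) follows from (3) and Definition 1 with $d\mu=f\,dP$. Monotone convergence gives the general case.

By (a), $T(1/u)\le D$. For coherent kernels, (a) and (b) give $T(1/u)\le\sqrt D$. The Cauchy-Schwarz inequality now yields
$$
\{T(f/u)\}^2\le T(1/u)\,T(f^2/u)\le B\,T(f^2/u).
$$
Since $\mathbb E[Th]=\mathbb E[uh]$ for all $h\ge0$, taking expectations proves (c). ∎

### A.2 Proof of Proposition 3

Let $\mathcal E_q(\lambda)=\int_1^\infty s^{-q}e^{-s\lambda}\,ds$. For $q<1$, the beta integral gives
$$
\frac{\Gamma(N+1)}{\Gamma(N+2-q)}=\frac1{\Gamma(1-q)}\int_0^1s^{-q}(1-s)^N\,ds .
$$
Since $\mathbb E(1-s)^N=e^{-s\lambda}$,
$$
\mathbb E\,\frac{\Gamma(N+1)}{\Gamma(N+2-q)}=\lambda^{q-1}-\frac{\mathcal E_q(\lambda)}{\Gamma(1-q)}.\tag{4}
$$
Both sides are entire in $q$, so (4) holds at every order. Differentiating at $q=1$ gives
$$
\mathbb E\,\psi(N+1)=\log\lambda+\mathcal E_1(\lambda).\tag{5}
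$$

It remains to compare $\mathcal E_q(\lambda)$ with $\mathbb E\,r(N)$. Let $\mathcal L_k^{(\alpha)}$ be the Laguerre polynomials. We use the following classical facts for $\lambda\ge0$ and $|z|<1$ (Szegő, 1975, Sections 5.1 and 7.21):
$$
\mathcal L_k^{(2)}(\lambda)=\sum_{j=0}^k(-1)^j\binom{k+2}{j+2}\frac{\lambda^j}{j!},\qquad
\sum_{k\ge0}\mathcal L_k^{(2)}(\lambda)z^k=\frac{e^{-\lambda z/(1-z)}}{(1-z)^3},\qquad
|\mathcal L_k^{(0)}(\lambda)|\le e^{\lambda/2}.
$$
The relations $\lambda\mathcal L_k^{(2)}=(k+2)\mathcal L_k^{(1)}-(k+1)\mathcal L_{k+1}^{(1)}$ and $\mathcal L_k^{(1)}=\sum_{j\le k}\mathcal L_j^{(0)}$ imply
$$
\lambda|\mathcal L_k^{(2)}(\lambda)|=\Big|\sum_{j\le k}\mathcal L_j^{(0)}(\lambda)-(k+1)\mathcal L_{k+1}^{(0)}(\lambda)\Big|\le2(k+1)e^{\lambda/2}.\tag{6}
$$
Put $z=1-1/s$ in the generating function, multiply by $e^{-\lambda}s^{-q-3}$, and integrate over $s\ge1$. This gives
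$$
\mathcal E_q(\lambda)=e^{-\lambda}\sum_{k\ge0}b_k\mathcal L_k^{(2)}(\lambda).
$$
The interchange is justified by (6) and $b_k\le C(k+1)^{-q-2}$. By the explicit formula for $\mathcal L_k^{(2)}$, the terms with $k<L$ sum to $\mathbb E\,r(N)$. Therefore
$$
|\mathcal E_q(\lambda)-\mathbb E\,r(N)|\le\frac C\lambda\sum_{k\ge L}(k+1)^{-q-1}\le\frac{C}{L^q\lambda}.
$$
Together with (4) and (5), this proves the bias bound.

For the growth bounds, note that $|r|\le2^{L+2}$ and
$$
\Pr(N<L)\le2^L\,\mathbb E\,2^{-N}=2^Le^{-\lambda/2}.
$$
Thus $\mathbb E\,r(N)^2$ and $\mathbb E\,r(N+1)^2$ are at most $16\eta(\lambda)^2$.

Let $g_0$ denote $g$ without its correction term. Its increment at $j$ is $(q-1)\Gamma(j+1)/\Gamma(j+3-q)$ if $q\ne1$, and $1/(j+1)$ if $q=1$. In both cases its absolute value is at most $C(1+j)^{q-2}$. For $q\ne1$, we also have $|g_0(j)|\le C(1+j)^{q-1}$. The Poisson moment bound $\mathbb E(1+N)^a\le C_a(1+\lambda)^a$, valid for every real $a$, gives the claims for $J$ and for $G$ when $q\neq1$.

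Finally, $\log\lambda+\mathcal E_1(\lambda)-\log(1+\lambda)$ is continuous and has finite limits at $0$ and $\infty$. This gives the claim for $G$ when $q=1$. ∎

### A.3 Proof of Theorem 4

Write $F=F_q$ and $M=n^{q-1}F$, so that $F=M=1$ when $q=1$. Regard $\lambda=nu$ as a function on $\mathcal X$, and likewise $G(\lambda)$, $J(\lambda)$ and $\eta(\lambda)$. Since $u\le1$, we have $F\ge1$ for $q\le1$. For $q>1$, Jensen's inequality and Proposition 2(a) give $F\ge D^{1-q}$. Hence
$$
\mathbb E[1/\lambda]\le\frac Dn,\qquad \frac{D}{nM}\le\left(\frac Wn\right)^q.\tag{7}
$$

**Bias.** Given $X_i$, the count $N_i$ is Poisson with mean $\lambda(X_i)$. Proposition 3 and (7) give $|\mathbb E\,\mathrm{Err}|\le C\{W/(nL)\}^q$. It remains to bound $\operatorname{Var}(S)/M^2$.

**A variance inequality.** Condition on $\mathbf X=(X_1,\dots,X_n)$. Each $Y_j$ produces a pattern $\xi\in\{0,1\}^n$, with law $\pi$, say. The numbers $\Pi_\xi$ of occurrences of the patterns are independent Poisson variables with means $n\pi_\xi$. The Poisson Poincaré inequality (Last and Penrose, 2017, Chapter 18) states that every square-integrable $\Phi(\Pi)$ satisfies
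$$
\operatorname{Var}\Phi(\Pi)\le\sum_\xi n\pi_\xi\,\mathbb E\{\Phi(\Pi+e_\xi)-\Phi(\Pi)\}^2 ,
$$
where $e_\xi$ adds one copy of the pattern $\xi$. Adding this copy changes $S$ by $n^{-1}\sum_i\xi_i\{g(N_i+1)-g(N_i)\}$. By Minkowski's inequality,
$$
\operatorname{Var}(S\mid\mathbf X)\le\frac1n\sum_\xi\pi_\xi\Big(\sum_i\xi_i\sqrt{J(\lambda(X_i))}\Big)^2 .
$$
Expand the square and average over $\mathbf X$. The diagonal terms contribute $\mathbb E[uJ]$, and the others contribute $(n-1)\|T\sqrt J\|_2^2$. Adding the variance of the conditional mean gives
$$
\operatorname{Var}S\le\frac{\operatorname{Var}G+\mathbb E[\lambda J]}{n}+n\|T\sqrt J\|_2^2 .\tag{8}
$$
Proposition 2(c) can be rewritten as
$$
n\|Tf\|_2^2\le\frac Bn\,\mathbb E[\lambda^2f^2].\tag{9}
$$

**Terms containing $\eta$.** Insert the growth bounds of Proposition 3 into (8). By (9), the terms containing $\eta$ total at most
$$
\frac Cn\,\mathbb E[(1+\lambda+B\lambda^2)\eta^2]\le\frac{C9^LB}{n}\,\mathbb E[1/\lambda]\le\frac{C9^LBD}{n^2}.\tag{10}
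$$
Because $\log9<3$, our choice of $L$ gives $9^LL^{2q}\le CD/B$. By (7), the right side of (10), divided by $M^2$, is at most $C\{W/(nL)\}^{2q}$.

**Remaining terms for $q<1$.** By (9), they total at most $CB\,\mathbb E(1+\lambda)^{2q-2}/n$. If $q\le1/2$, this is at most $CBD/n^2$ and is covered by (10). If $1/2<q<1$, Hölder's inequality with $\theta=1/q-1$ gives
$$
\mathbb E\,u^{2q-2}\le D^\theta F^{1-\theta}\le D^\theta F^2 .
$$
The contribution to $\operatorname{Var}(S)/M^2$ is then at most $CBD^\theta/n=CV/n$.

**Remaining terms for $q=1$.** They total at most $C\{B+\operatorname{Var}\log(1+\lambda)\}/n$. We have $1\le(1+n)/(1+\lambda)\le1/u$. The function $\log^2(ex)$ is concave on $[1,\infty)$. Hence
$$
\operatorname{Var}\log(1+\lambda)\le\mathbb E\log^2(e/u)\le\log^2(eD)\le CB .
$$
Since $V=B$, this is the required bound.

**Remaining terms for $q>1$.** For $a\in\{q-1,q-2\}$, we have $(1+\lambda)^a\le C(\lambda^a+\eta)$. Put $\varphi=T(u^{q-2})$, so that $\mathbb E\varphi=F$. Apart from terms covered by (10), the contribution to $\operatorname{Var}(S)/M^2$ is at most
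$$
\frac Cn\cdot\frac{\mathbb E\,u^{2q-2}+\mathbb E\varphi^2}{F^2}\le\frac Cn\left(\frac{\|u\|_\infty^{q-1}}F+\frac{\|\varphi\|_\infty}F\right).
$$
We show that both ratios in parentheses are at most $CV$.

*Arbitrary kernels.* The first ratio is at most $1/F\le D^{q-1}$. Since $u^{q-1}$ and $1/u$ are oppositely ordered, Chebyshev's association inequality gives $\|\varphi\|_\infty\le\mathbb E\,u^{q-2}\le FD$.

*Coherent kernels with $q\ge2$.* Proposition 2(b) and Jensen's inequality give
$$
\|u\|_\infty^2\le\mathbb Eu\le F^{1/(q-1)},\qquad\|\varphi\|_\infty^2\le\mathbb E\,u^{2q-3}\le F .
$$
Both ratios are at most $F^{-1/2}\le D^{(q-1)/2}$.

*Coherent kernels with $1<q<2$.* Proposition 2(b) and Hölder's inequality with $\theta=2/q-1$ give
$$
\frac{\|\varphi\|_\infty^2}{F^2}\le\frac{\mathbb E\,u^{2q-3}}{F^2}\le D^\theta F^{-1-\theta}\le D .
$$
Next put $s=F^{1/q}$ and write $u=T\mathbf 1_{u\le s}+T\mathbf 1_{u>s}$. Proposition 2(b) and Markov's inequality give
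$$
\|u\|_\infty\le\sqrt{Fs^{2-q}}+Fs^{1-q}=2F^{1/q}.
$$
The first ratio is therefore at most $2F^{-1/q}\le2D^{1-1/q}\le2\sqrt D$. This proves the general error bound.

**Order two.** Here $g(j)=j$, $G=\lambda$ and $J=1$. The statistic $S$ is unbiased for $M$, and (8) gives
$$
\mathbb E\,\mathrm{Err}^2\le\frac{2\,\mathbb Eu^2}{nF^2}+\frac1{n^2F}\le\frac{2\|u\|_\infty}{nF}+\frac D{n^2}\le\frac{2B}n+\frac D{n^2}.
$$

**Sample size.** If $|\mathrm{Err}|\le c\varepsilon$, then $|\widehat H-H_q|\le\varepsilon$. By Markov's inequality, this has probability at least $0.9$ once $n$ exceeds the right side of (2), with $C$ large. For $q=2$ we also use $D\le B^2$. If $n\ge10$, then $\Pr(R>2n)\le0.1$. A fixed sample of size $3n$ therefore gives success probability at least $0.8$. ∎

### A.4 A lower bound for the identity kernel

We include this bound to obtain the exact logarithm and accuracy dependence at all the orders we need.

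**Lemma 8.** Let $q>0$ and $q\notin\{2,3,\dots\}$. Let $k$ be sufficiently large and $\varepsilon$ sufficiently small, depending only on $q$. If $q\ge1$, assume also that $\varepsilon^{2-1/q}\ge k^{-1/2}$. Then
$$
n_q(I_{2k},\varepsilon)\ge\frac{c\,k^{\max(1,1/q)}}{\varepsilon^{1/q}\log k}.
$$

*Proof.* **Two priors.** Let $f(z)=z^q$ if $q\ne1$, and $f(z)=z\log z$ if $q=1$. The function $t\mapsto f(t^2)$ is real, tempered, and not a polynomial. Its Fourier transform is therefore not supported at the origin. Hence there are $\sigma>0$ and a real Schwartz function $\omega$ such that
$$
\int e^{ist}\omega(t)\,dt=0\quad(|s|\le\sigma),\qquad\int f(t^2)\omega(t)\,dt\ne0 .
$$
Since $\int\omega=0$, we may scale $\omega$ so that its positive and negative parts $\omega_\pm$ are probability densities.

Let $m=\lceil2\log_2k\rceil$, and let $Z^\pm$ be the image of $\omega_\pm$ under
$$
z(t)=(2m/\sigma)^2\sin^2\{\sigma t/(2m)\}.
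$$
For $j\le m$, the function $z(t)^j$ is a trigonometric polynomial with frequencies in $[-\sigma,\sigma]$. Thus $Z^+$ and $Z^-$ have the same first $m$ moments. Also, $0\le z(t)\le t^2$, and $z(t)\to t^2$ as $m\to\infty$. It follows that $Z^\pm$ and $f(Z^\pm)$ have uniformly bounded second moments. By dominated convergence,
$$
|\mathbb Ef(Z^+)-\mathbb Ef(Z^-)|\ge c\quad\text{for large }k.\tag{11}
$$

Put $w=k^{\max(1,1/q)}$ and $\tau=(A\varepsilon)^{1/q}$. The constant $A\ge1$ is chosen below, and we require $\varepsilon\le1/A$. Give $k$ symbols the weights $\tau Z_1,\dots,\tau Z_k$, where the $Z_i$ are independent copies of $Z^\pm$. If $q\ge1$, add $k$ symbols of weight one. If $q<1$, add one symbol of weight $w$. Normalize the weights to obtain $P$.

**Separation.** Let $\bar Z$ and $\bar f$ be the averages of $Z_i$ and $f(Z_i)$. Up to an additive constant depending only on $k$ and $q$,
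$$
H_q=\frac{\log(1+\tau^q\bar f)-q\log(1+\tau\bar Zk/w)}{1-q}\quad(q\ne1),\qquad
H_1=\log(1+\tau\bar Z)-\frac{\tau\bar f+\tau\bar Z\log\tau}{1+\tau\bar Z}.
$$
Let $h_\pm$ be the values obtained by replacing both averages with their means. The means of $\bar Z$ agree, so (11) gives $|h_+-h_-|\ge c\tau^q$. Choose $A$ so that this is at least $4\varepsilon$.

By Chebyshev's inequality,
$$
H_q-h_\pm=O_p\big(k^{-1/2}\{\tau^q+\tau\log(e/\tau)\}\big).
$$
This is $o_p(\varepsilon)$ as $k\to\infty$, uniformly in the permitted $\varepsilon$. Indeed, for $q<1$ we have $\tau\log(e/\tau)\le C\tau^q$. For $q\ge1$, the hypothesis gives $\tau^{2q-1}\ge k^{-1/2}$, and hence $\tau^{1-q}\log(e/\tau)\le k^{1/4}\log(ek)$. An $\varepsilon$-accurate estimator therefore identifies the prior with probability at least $2/3-o(1)$.

**Indistinguishability.** Let $n=\lfloor\sigma^2w/(32e\tau m)\rfloor$. Observe independent Poisson counts whose means are $2n/w$ times the unnormalized weights. Their total has mean at least $2n$, so it exceeds $n$ with probability $1-o(1)$. On that event, a random ordering of the observations supplies $n$ independent draws from $P$.

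Each random Poisson mean is at most $\Lambda=m/(4e)$. In the power series of the vector $(e^{-\lambda}\lambda^i/i!)_{i\ge0}$, the coefficient of $\lambda^j$ has $\ell_1$ norm $2^j/j!$. The first $m$ moments agree, so the two laws of one count have total variation distance at most
$$
\sum_{j>m}\frac{(2\Lambda)^j}{j!}\le\sum_{j>m}\left(\frac{2e\Lambda}j\right)^j\le2^{-m}.
$$
The two laws of all counts are thus within $k2^{-m}\le1/k$. No test identifies the prior with probability $2/3-o(1)$, so $n$ samples do not suffice. ∎

### A.5 Proof of Theorem 5

The upper bounds follow from (2). Indeed, $L\asymp\log D$, and $V=D^{\max(1,q-1)/2}=O(D/\log D)$ when $1\le q<3$.

For the lower bounds, we find a nearly diagonal submatrix of $K$. Choose $P$ with $\iint K\,dP\,dP\le2/D$, and draw $m=\lfloor\varepsilon D/4\rfloor$ independent points from it. For some realization,
$$
\frac1m\sum_i\sum_{j\ne i}K(x_i,x_j)\le\frac{2m}D\le\frac\varepsilon2 .
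$$
At least half of the indices have off-diagonal row sum at most $\varepsilon$. The corresponding points are distinct, because $\varepsilon<1$. For large $D$, we can keep $2k$ of them with $k\asymp\varepsilon D$.

Let $p$ be a distribution on these points, and let $u=Kp$ be its vector of typicalities. The restricted matrix is symmetric and nonnegative, with unit diagonal and row sums at most $1+\varepsilon$. Hence $u\ge p$ and $\|u\|_{\ell_q}\le(1+\varepsilon)\|p\|_{\ell_q}$. For $q>1$, Hölder's inequality gives
$$
\sum_ip_i^q\le\sum_ip_iu_i^{q-1}\le(1+\varepsilon)^{q-1}\sum_ip_i^q .
$$
Thus $H_q$ is within $\varepsilon$ of the ordinary Rényi entropy of $p$. Letting $q\downarrow1$ gives the same conclusion at order one. Therefore
$$
n_q(K,\varepsilon)\ge n_q(I_{2k},2\varepsilon).
$$
For $q\ne2$, Lemma 8 completes the proof. Its extra hypothesis holds for large $D$ because $\varepsilon$ is fixed.

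For $q=2$, compare the uniform law on $2k$ symbols with the uniform law on a uniformly random $k$-subset. Their entropies differ by $\log2>4\varepsilon$. Conditional on having no repeated symbol, the two samples have the same law. In each case a repeat has probability at most $n^2/(2k)$. Distinguishing them therefore requires $n\ge c\sqrt k$. ∎

### A.6 Proof of Theorem 6

Each entry of the table has the order of the right side of (2). It remains to prove the lower bounds.

**The hub kernels.** Let $k=\lfloor D\rfloor-2$. Take one hub, $k$ leaves, and one isolated point $*$ with zero similarity to all others. The hub has similarity $a$ to each leaf, and distinct leaves have similarity $\rho$. We use
$$
(a,\rho)=(1,0)\ \text{ for all kernels},\qquad(a,\rho)=(k^{-1/2},k^{-1})\ \text{ for coherent kernels}.
$$
In the second case, the hub and leaves carry the Gaussian kernel $e^{-\|x-y\|^2}$ at the points $0$ and $\sqrt{(\log k)/2}\,e_i$ of $\mathbb R^k$. That kernel is therefore positive semidefinite. In both cases, $D(K)\le k+2\le D$ and $ka\asymp B$.

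Let $P_h$ put mass $h$ on the hub and spread the rest uniformly over the leaves. Put $\beta=\rho+(1-\rho)/k\in[1/k,2/k]$. The typicalities of the hub and of a leaf are
$$
u_0=h+(1-h)a,\qquad u_1=ha+(1-h)\beta .
$$
For large $k$, we have $\beta\le a/2$ and $u_1\le a\le u_0$.

Let $\ell(v)=\int_1^vs^{q-2}\,ds$ and $\Psi(h)=h\ell(u_0)+(1-h)\ell(u_1)$. Then
$$
\frac{d}{dh}F_q(P_h)=(q-1)\Psi'(h),\qquad\frac d{dh}H_q(P_h)=-\frac{\Psi'(h)}{F_q(P_h)},
$$
where
$$
\Psi'(h)=\{\ell(u_0)-\ell(u_1)\}+h(1-a)u_0^{q-2}+(1-h)(a-\beta)u_1^{q-2}.
$$
All three terms are nonnegative.

Set $h_0=(\beta/a)^{\max(1,q-1)}\asymp B^{-\max(1,q-1)}$. For $h\in[h_0,2h_0]$, we have $u_0\asymp a$, $u_1\asymp\beta$, and $ha^{q-1}\le2\beta^{q-1}$. We bound $\Psi'$ below by its third term if $q\le2$, and by its first term if $q>2$. For large $k$, this gives
$$
F_q(P_h)\asymp\beta^{q-1},\qquad h_0\Psi'(h)\ge c\beta^{q-1}.\tag{12}
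$$
For $0<\delta\le1$, direct calculation gives
$$
\chi^2(P_{(1+\delta)h_0}\,\|\,P_{h_0})=\frac{h_0\delta^2}{1-h_0}\le2h_0\delta^2.\tag{13}
$$

We use the usual two-point argument. Suppose two laws have entropies more than $2\varepsilon$ apart. A successful estimator forces the total variation distance between their $n$-fold products to be at least $1/3$. Pinsker's inequality and $\mathrm{KL}\le\chi^2$ then give $n\ge2/(9\chi^2)$.

**Orders $q\ge1$.** By (12), the two laws in (13) have entropies at least $c\delta$ apart. Take $\delta=A\varepsilon$ for a large constant $A$. Then
$$
n\ge\frac{c}{h_0\varepsilon^2}\asymp\frac V{\varepsilon^2}.
$$

**Orders $q<1$.** For $0<s\le1$, put $m=s^{1/q}k^{1-1/q}$ and $Q_h=(1-m)\delta_*+mP_h$, where $\delta_*$ is the point mass at $*$. Then
$$
F_q(Q_h)=(1-m)^q+sk^{q-1}F_q(P_h).
$$
By (12), this is bounded on $[h_0,2h_0]$ and changes by at least $cs\delta$ between $h_0$ and $(1+\delta)h_0$. The two entropies therefore differ by at least $cs\delta$. The $\chi^2$ divergence is at most $2mh_0\delta^2$.

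Taking $(s,\delta)=(1,A\varepsilon)$ gives $n\ge cBD^{1/q-1}/\varepsilon^2=cV/\varepsilon^2$ in both classes. For the class of all kernels, taking $(s,\delta)=(A\varepsilon,1)$ also gives $n\ge c(D/\varepsilon)^{1/q}$.

**The logarithmic terms.** Only the first term of the coherent column remains, for $0<q<3$ and $q\ne2$. Apply Lemma 8 with $k=\lfloor D/2\rfloor$. If its extra hypothesis fails, then $q\ge1$ and
$$
\frac D{\varepsilon^{1/q}}=\frac{D\varepsilon^{2-1/q}}{\varepsilon^2}\le\frac{C\sqrt D}{\varepsilon^2}\le\frac{CV}{\varepsilon^2}.
$$
In that case the hub bound already dominates. The maximum of two lower bounds is at least half their sum, which completes the proof. ∎

### A.7 Proof of Corollary 7

Let $\nu$ be normalized volume. The semigroup identity gives $k_{2t}(x,y)=\langle k_t(x,\cdot),k_t(y,\cdot)\rangle_{L^2(\nu)}$. Thus $s_t$ is a positive semidefinite similarity kernel. It also gives the pairwise identity of You and Cho (2026), which in turn bounds the energy below:
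$$
\iint k_{2t}\,dP\,dP=\Big\|\int k_t(x,\cdot)\,dP(x)\Big\|_{L^2(\nu)}^2\ge1 .
$$
Equality holds for $P=\nu$. It follows that
$$
\min_xk_{2t}(x,x)\le D(s_t)\le\max_xk_{2t}(x,x).
$$
As $t\downarrow0$, we have $k_{2t}(x,x)\sim\operatorname{vol}(\mathcal M)(8\pi t)^{-d/2}$ uniformly in $x$ (Rosenberg, 1997). Theorem 5 now gives both rates. ∎
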